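# A short proof of the limit theorem for nearest neighbor mass imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor mass imputation gives each unit of a probability sample the outcome of the closest unit in a big non-probability sample. Yang and Kim (2018) state that the resulting estimator behaves asymptotically like the complete-data Horvitz–Thompson estimator. We derive this from one inequality: once the donors are distinct, the imputed and true samples have product laws that are close in total variation. The proof needs no argument for asymptotic independence and no continuity of the function being averaged. As in the original proof, the big sample grows first. When the two samples grow together, we show that consistency persists, that the normal limit holds after the matching bias is subtracted, and that it can fail otherwise.

*Keywords:* Coupling; Data integration; Matching bias; Statistical matching; Total variation.

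## 1 Introduction

A probability sample represents its population but may lack the variable of interest. A big observational sample may record that variable but be selective. Sample matching (Rivers, 2007) combines the two by copying to each sampled unit the outcome of its nearest neighbor in the big sample. Its justification is Theorem 1 of Yang and Kim (2018), a paper later published as Yang, Kim and Hwang (2021). The theorem says that the imputed values can be analyzed, asymptotically, as if they had been observed.

The shortest argument we know is that of Yang and Kim (2018). Ferman (2021, Proposition 3.1) follows the same route for treatment effects. One fixes the probability sample and shows that each matched covariate converges. One then obtains weak convergence of each imputed value from the Portmanteau lemma, establishes asymptotic independence, and passes to the weighted sum. The last step needs further justification for discontinuous functions of the outcome, such as the indicators that define proportions. Variance estimation takes another argument.

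In this paper, we compare the two joint laws directly. By the uniform boundedness principle, the smoothness assumption of Yang and Kim makes the conditional law of the outcome Lipschitz in total variation. Distinct donors are exactly independent given the covariates, so the distances for the individual units can be added. This gives the result for all statistics of the imputed sample at once.

Some ingredients have precedents. Both earlier proofs use the fact that donors are eventually distinct. Sen et al. (2017) bound the total variation error of a single nearest neighbor draw. Bugni, Canay and Kim (2026) use total variation to transfer inference to the outcomes of the nearest neighbors of a point. We have not seen the uniform boundedness step, or this comparison, applied to mass imputation.

The original statement does not specify an order of limits, and the order matters. Its proof lets the big sample grow with the probability sample fixed. In §3 we prove all assertions of the theorem in that order. If the two samples instead grow together, subject only to a vanishing sampling fraction, the asserted normal limit is false in general. The obstruction is the matching bias of Abadie and Imbens (2006), studied further by Viel, Truquet and Yamane (2025) and, in the present setting, by Liu, Li and Wu (2026). In §4 we prove what remains true under this reading and give a counterexample to the rest.

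## 2 Basic Setup

### 2.1 Notation

The population $U=\{1,\ldots,N\}$ carries independent and identically distributed triples $(X_i,Y_i,\delta_i)$. Here $X_i\in\mathbb R^p$ is a covariate vector, $Y_i$ is the study variable, and $\delta_i$ indicates membership in the big sample $B$, whose size is $N_B$. Write $f$ for the density of $X$, $f_B$ for its density given $\delta=1$, and $P_x$ for the law of $Y$ given $X=x$. For a measurable function $g$, the target is
$$\mu_g=N^{-1}\sum_{i\in U}g(Y_i).$$
We also put $\theta=E\{g(Y)\}$ and $m(x)=\int g\,dP_x$.

Sample A is a probability sample of size $n$ in which only $X$ is recorded. It may overlap Sample B. Its inclusion probabilities $\pi_i$ and $\pi_{ik}$ may depend on the population covariates. Given those covariates, $A$ is independent of all the $Y_j$ and $\delta_j$; this noninformativeness is implicit in Yang and Kim (2018). We call the design *prespecified* if $A$ is independent of the population altogether.

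Let $\mathcal G$ be the $\sigma$-field generated by $A$, $B$ and all the covariates. We use $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

### 2.2 Assumptions

Assumptions 1–4 are those of Yang and Kim (2018), except that we do not need $f$ to be differentiable.

**Assumption 1 (Ignorability).** $Y$ and $\delta$ are independent given $X$.

**Assumption 2 (Common support).** The support $\mathcal X$ of $X$ is compact and convex. On $\mathcal X$, both $f$ and $f/f_B$ lie between positive constants.

Assumption 1 enters only through the following consequence:
$$\text{given }\mathcal G,\text{ the }Y_j\ (j\in U)\text{ are independent, with laws }P_{X_j}.\tag{1}$$

## 3 Methodology

### 3.1 Nearest neighbor imputation

The *donor* of unit $i$ is the unit $i(1)\in B$ that minimizes $\|X_j-X_i\|$ over $j\in B$. Ties have probability zero. On the negligible event that $B$ is empty, set $i(1)=i$. With weights $w_i=(N\pi_i)^{-1}$, the imputed and complete-data estimators are
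$$\hat\mu_{\rm nni}=\sum_{i\in A}w_i\,g(Y_{i(1)}),\qquad \hat\mu_{\rm HT}=\sum_{i\in A}w_i\,g(Y_i).$$

Two lengths govern their comparison, the covering radius of Sample B and the spacing of Sample A:
$$\rho=\sup_{x\in\mathcal X}\min_{j\in B}\|x-X_j\|,\qquad s=\min_{i\ne k\in A}\|X_i-X_k\|.$$

### 3.2 Asymptotic results

The remaining assumptions concern the outcome model and the design.

**Assumption 3.** (i) For every bounded continuous $h$, the map $x\mapsto\int h\,dP_x$ is continuously differentiable on $\mathcal X$. (ii) $\int g^2\,dP_x\le M<\infty$ for all $x\in\mathcal X$.

**Assumption 4.** (i) $C_1\le N\pi_i/n\le C_2$ for positive constants $C_1$ and $C_2$. (ii) $n/N\to0$. (iii) The design variance ${\rm var}_p(\hat\mu_{\rm HT})$ is of order $n^{-1}$, and given the population, $(\hat\mu_{\rm HT}-\mu_g)/{\rm var}_p(\hat\mu_{\rm HT})^{1/2}$ converges in law to $\mathcal N(0,1)$.

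Let $V_{\rm nni}=\lim nE\{{\rm var}_p(\hat\mu_{\rm HT})\}$. The role of Assumption 4 is to supply the complete-data limit
$$n^{1/2}(\hat\mu_{\rm HT}-\mu_g)\to\mathcal N(0,V_{\rm nni}).\tag{2}$$
This follows from Slutsky's theorem once $n\,{\rm var}_p(\hat\mu_{\rm HT})\to V_{\rm nni}$ in probability, which Yang and Kim use tacitly. The convergence is automatic for prespecified designs (§S2). For other designs we take it as part of the definition of $V_{\rm nni}$. No version of their theorem can do without (2), since the two estimators coincide when $B=U$.

We say that Sample A is *held fixed* if $n$ is fixed and $1/s=O_p(1)$. This covers conditioning on distinct covariate values, as in the original proof. It also covers every prespecified design of size $n$, for which the law of $s$ does not depend on $N$.

The first theorem contains that of Yang and Kim, in their order of limits. All proofs are in the Supplementary Material.

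**Theorem 1.** *Under Assumptions 1–3, $\rho\to0$ in probability as $N_B\to\infty$, and there is a constant $L$ such that*
$$d_{\rm TV}\big[\mathcal L\{(Y_{i(1)})_{i\in A}\mid\mathcal G\},\ \mathcal L\{(Y_i)_{i\in A}\mid\mathcal G\}\big]\le Ln\rho\qquad\text{whenever }2\rho<s.\tag{3}$$
*Consequently:*

*(i) If Sample A is held fixed and $N_B\to\infty$, the total variation distance between the laws of $\hat\mu_{\rm nni}$ and $\hat\mu_{\rm HT}$ tends to zero. This holds unconditionally, and in probability conditionally on the data of Sample A.*

*(ii) Let $N_B\to\infty$ with Sample A held fixed, and then let $n\to\infty$. Under Assumption 4, read in the same order, $\hat\mu_{\rm nni}$ is consistent for $\mu_g$ and*
$$n^{1/2}(\hat\mu_{\rm nni}-\mu_g)\to\mathcal N(0,V_{\rm nni}).\tag{4}$$
*The same holds along any sequence that satisfies Assumption 4 and has $n\rho\to0$ and $\rho/s\to0$ in probability.*

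Inequality (3) does not involve $g$ and applies to every statistic of the imputed sample. In particular, in the limits of part (ii), any variance estimator that is consistent with complete data remains consistent with imputed data.

## 4 Simultaneous growth of the two samples

We now let $n$ and $N$ diverge together, subject only to $n/N\to0$. Some donors may then be shared, and the matching errors accumulate in the conditional bias
$$b=\sum_{i\in A}w_i\{m(X_{i(1)})-m(X_i)\}.$$

For the normal limit we assume that there are nonrandom numbers $\bar\pi_{ik}$ with
$$\pi_{ik}\le\bar\pi_{ik},\qquad \sum_{i\ne k}\bar\pi_{ik}=o(nN).\tag{5}$$
This is no restriction for a prespecified design, where $\sum_{i\ne k}\pi_{ik}=n(n-1)$. Under Assumption 4 it also holds whenever $\pi_{ik}\le C\pi_i\pi_k$, as in stratified simple random sampling. It excludes designs that deliberately select adjacent units together.

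**Theorem 2.** *Suppose that Assumptions 1–4 hold and $N/N_B=O_p(1)$.*

*(i) $\hat\mu_{\rm nni}$ is consistent for $\mu_g$.*

*(ii) Under (5), $n^{1/2}(\hat\mu_{\rm nni}-\mu_g-b)\to\mathcal N(0,V_{\rm nni})$.*

*(iii) $E|b|=O(N^{-1/(2p)})$. If $m$ is Lipschitz, as it is for every bounded $g$, then $E|b|=O(N^{-1/p})$.*

Thus, under (5), the uncorrected limit (4) holds if $n=o(N^{1/p})$, or if $m$ is Lipschitz and $n=o(N^{2/p})$. The condition $n/N\to0$ therefore suffices when $p=1$, and when $p=2$ and $m$ is Lipschitz. The next result shows that neither case can be enlarged to a higher dimension.

**Theorem 3.** *For every $p\ge2$ there is a model, with $f$ constant and simple random sampling, that satisfies Assumptions 1–4 and $N/N_B=O_p(1)$, but in which $n^{1/2}(\hat\mu_{\rm nni}-\mu_g)$ is not bounded in probability. For $p\ge3$, the function $g$ can be taken bounded and continuous.*

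## 5 Discussion

The proof of Theorem 1 is short because Assumption 3(i) is stronger than it looks. Smoothness for each test function separately forces a Lipschitz bound in total variation. The argument does not give the value of the constant. Nor does it replace the result of Ferman (2021), which assumes only continuity for each test function.

Additional smoothness can restore (4) in some of the dimensions covered by Theorem 3. With bounded second derivatives of $m$ and a smooth donor density, Liu, Li and Wu (2026) show that the bias is negligible for $p\le4$. They also point out that a small sampling fraction does not guarantee this for larger $p$. Theorem 2(ii) reduces any such extension of (4) to a bound on $b$.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Bugni, F. A., Canay, I. A. and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

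Ferman, B. (2021). Matching estimators with few treated and many control observations. arXiv:1909.05093.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5, 361–374.

Liu, Z., Li, P. and Wu, C. (2026). Bias and variance of nearest-neighbour mass imputation estimators for integrating probability and nonprobability samples. arXiv:2612.29607.

Rivers, D. (2007). Sampling for web surveys. *Proceedings of the Survey Research Methods Section*, American Statistical Association.

Sen, R., Suresh, A. T., Shanmugam, K., Dimakis, A. G. and Shakkottai, S. (2017). Model-powered conditional independence test. arXiv:1709.06138.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

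Yang, S. and Kim, J. K. (2018). Integration of survey data and big observational data for finite population inference using mass imputation. arXiv:1807.02817.

Yang, S., Kim, J. K. and Hwang, Y. (2021). Integration of data from probability surveys and big found data for finite population inference using mass imputation. *Survey Methodology* 47, 29–58.

# Supplementary Material

## S1 Proofs

### S1.1 Proof for Theorem 1

For $x\ne x'$, consider the functional $h\mapsto\|x-x'\|^{-1}\int h\,d(P_x-P_{x'})$ on the Banach space of bounded continuous functions. Its norm is $2d_{\rm TV}(P_x,P_{x'})/\|x-x'\|$. For each $h$, its values are bounded over all $x,x'$, because a continuously differentiable function on a compact convex set is Lipschitz. The uniform boundedness principle says that a pointwise bounded family of continuous linear functionals on a Banach space is bounded in norm. Hence
$$d_{\rm TV}(P_x,P_{x'})\le L\|x-x'\|.\tag{S1}$$

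If $2\rho<s$, no donor is within distance $\rho$ of two units of $A$, so the donors are distinct. By (1), the two laws in (3) are then $\bigotimes_{i\in A}P_{X_{i(1)}}$ and $\bigotimes_{i\in A}P_{X_i}$. The distance between two products is at most the sum of the distances between their factors. Thus (S1) gives (3).

Cover $\mathcal X$ by finitely many balls of radius $r$ centered in $\mathcal X$. Each has positive probability under $f_B$. With probability tending to one, each therefore contains a unit of $B$, and then $\rho\le2r$. Hence $\rho\to0$ in probability.

The two estimators are the same function of the two vectors in (3). Averaging (3) bounds the distance between their laws by
$$\beta=E\{\min(1,Ln\rho)\}+P(2\rho\ge s).$$
It also bounds the expected distance between their conditional laws given the data of Sample A. Since $\beta\to0$, part (i) follows.

Finally, $E|\mu_g-\theta|\le(M/N)^{1/2}$. For a $1$-Lipschitz function $\psi$ with $|\psi|\le1$, replacing $\mu_g$ by the constant $\theta$ gives
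$$\big|E\psi\{n^{1/2}(\hat\mu_{\rm nni}-\mu_g)\}-E\psi\{n^{1/2}(\hat\mu_{\rm HT}-\mu_g)\}\big|\le2\beta+2(Mn/N)^{1/2}.$$
The right side vanishes in both limits of part (ii). So (2) implies (4), and (4) implies consistency. ∎

### S1.2 Proof for Theorem 2

We make the same comparison unit by unit, using a second moment in place of a sum of probabilities. Below, $c$ and $C$ denote positive constants that may change from line to line. Put $R_i=\|X_{i(1)}-X_i\|$, and let $S$ be the number of ordered pairs of distinct units of $A$ that share a donor.

**Step 1: empty balls.** Let $D$ be the diameter of $\mathcal X$. For $x\in\mathcal X$ and $r\le D$, convexity shows that the ball of radius $r$ about $x$ contains the subset $x+(r/D)(\mathcal X-x)$ of $\mathcal X$. The condition $N/N_B=O_p(1)$ keeps $P(\delta=1)$ away from zero. By Assumption 2, each unit therefore belongs to $B$ and lies in this ball with probability at least $cr^p$. Considering only units $3,\ldots,N$, and noting that $R_1\le D$, we obtain
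$$P(R_1\ge r\mid X_1,X_2,Y_2)\le\exp(-cNr^p)\qquad(r\ge0).$$
Integrate this over $r$. Separately, take $r=\|X_1-X_2\|/2$ and integrate over $X_1$, whose density is bounded. The results are
$$E(R_1)\le CN^{-1/p},\qquad P(2R_1\ge\|X_1-X_2\|\mid Y_2)\le C/N.\tag{S2}$$

If units 1 and 2 share a donor, then $\|X_1-X_2\|\le2\max(R_1,R_2)$. If unit 2 is the donor of unit 1, then $\|X_1-X_2\|=R_1$. By (S2) and exchangeability, for every $h\ge0$,
$$P\{1(1)=2(1)\}\le C/N,\qquad E\{h(Y_{1(1)})\}\le C\,E\{h(Y)\}.\tag{S3}$$
The second bound, an inequality of the type introduced by Stone (1977), comes from summing over the $N$ possible donors.

Given the covariates, $A$ is independent of the $Y_j$ and $\delta_j$. Hence $E(S)\le(C/N)\sum_{i\ne k}\bar\pi_{ik}$ for any nonrandom bounds $\bar\pi_{ik}\ge\pi_{ik}$. Taking $\bar\pi_{ik}=C_2n/N$ shows that $E(S)=O(n)$ always. Under (5), $E(S)=o(n)$.

**Step 2: coupling.** Condition on $\mathcal G$ and construct $Y_i^*\sim P_{X_i}$ for each $i\in A$, using independent auxiliary randomness for different units.

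- If no other unit of $A$ has the donor $i(1)$, use the maximal coupling with $Y_{i(1)}$. This makes $P(Y_i^*\ne Y_{i(1)}\mid\mathcal G)=d_{\rm TV}(P_{X_i},P_{X_{i(1)}})\le LR_i$.
- Otherwise, draw $Y_i^*$ independently of everything else. There are at most $S$ such units.

The $Y_i^*$ are conditionally independent, so $\mu^*=\sum_{i\in A}w_ig(Y_i^*)$ has exactly the law of $\hat\mu_{\rm HT}$.

Put $\Delta_i=g(Y_{i(1)})-g(Y_i^*)$. Given $\mathcal G$, the difference $\hat\mu_{\rm nni}-\mu^*=\sum_{i\in A}w_i\Delta_i$ has mean $b$. Each $\Delta_i$ has conditional second moment at most $4M$, and two of them are conditionally independent unless they share a donor. Since $w_i\le(C_1n)^{-1}$,
$$nE(\hat\mu_{\rm nni}-b-\mu^*)^2\le\frac1{C_1^2n}\Big\{E\sum_{i\in A}\Delta_i^2+4M\,E(S)\Big\}.\tag{S4}$$

**Step 3: conclusions.** The Cauchy–Schwarz inequality and (S1) give
$$|m(x)-m(x')|\le\int|g|\,d|P_x-P_{x'}|\le2(ML\|x-x'\|)^{1/2}.$$
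For bounded $g$, the integral is also at most $2L\sup|g|\,\|x-x'\|$. Because $\pi_iw_i=1/N$, we have $E|b|\le E|m(X_{1(1)})-m(X_1)|$. Part (iii) now follows from (S2).

The right side of (S4) is bounded and $b\to0$ in probability, so $\hat\mu_{\rm nni}-\mu^*\to0$ in probability. Both $\mu^*$ and $\mu_g$ converge in probability to $\theta$. This proves (i).

For (ii), fix $t>0$ and let $h_t=g^2\,1(g^2>t)$. Then
$$\Delta_i^2\le4t\,1(Y_i^*\ne Y_{i(1)})+2h_t(Y_{i(1)})+2h_t(Y_i^*).$$
Using $\pi_i\le C_2n/N$ with (S2) and (S3), we obtain
$$n^{-1}E\sum_{i\in A}\Delta_i^2\le Ct\{N^{-1/p}+E(S)/n\}+C\,E\{h_t(Y)\}.$$
Under (5), let $N\to\infty$ and then $t\to\infty$. This shows that the right side of (S4) tends to zero. Since $n^{1/2}(\mu_g-\theta)\to0$ in probability,
$$n^{1/2}(\hat\mu_{\rm nni}-\mu_g-b)=n^{1/2}(\mu^*-\theta)+o_p(1).$$
The leading term has the law of $n^{1/2}(\hat\mu_{\rm HT}-\theta)$, so (2) completes the proof. ∎

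### S1.3 Proof for Theorem 3

Let $X$ be uniform on $[0,1]^p$, write $t$ for its first coordinate, and set
$$\phi(t)=t^6\max\{\sin(\pi t^{-4}),0\}^2,\qquad\phi(0)=0.$$
Given $X$, let $Y=\lceil t^{-4}\rceil$ with probability $\phi(t)$, and $Y=0$ otherwise. Independently of $Y$, include the unit in $B$ with probability $1$ if $\phi(t)>0$, and with probability $1/2$ otherwise. Let $A$ be a simple random sample of size $n=\lfloor N/\log N\rfloor$. Take $g(y)=\min(|y|,1)$ if $p\ge3$, and $g(y)=|y|^{3/4}$ if $p=2$.

Assumptions 1 and 2 and the condition on $N_B$ are immediate. The function $\phi$ is continuously differentiable, with $|\phi'(t)|\le Ct$. On each interval where $\phi>0$, the value $\lceil t^{-4}\rceil$ is constant, and $\phi$ and $\phi'$ vanish at the endpoints. Hence
$$\int h\,dP_x=h(0)+\phi(t)\{h(\lceil t^{-4}\rceil)-h(0)\}$$
is continuously differentiable for every bounded $h$. Also $\int g^2\,dP_x\le t^6\lceil t^{-4}\rceil^{3/2}\le2^{3/2}$, so Assumption 3 holds. Assumption 4 follows from the central limit theorem for simple random sampling (Hájek, 1960). Its Lindeberg condition holds because the $g(Y_i)$ are independent and identically distributed with finite positive variance.

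Every term of $b$ is nonnegative: a unit with $\phi>0$ is its own donor, and any other unit has $m(X_i)=0$.

Let $\tau=N^{-1/(5p)}$ and $\ell=\tau^5=N^{-1/p}$, with $N$ large. On $[\tau/2,3\tau]$, the derivative of $t^{-4}$ has exact order $1/\ell$. It follows that the set
$$T=\{x:t\in[\tau,2\tau],\ \phi(t)=0\}$$
has volume at least $c\tau$. It also follows that, within distance $C\ell$ of each $x\in T$, there is a box $H_x\subset[0,1]^p$ of volume at least $c/N$ on which $\phi\ge c\tau^6$.

Call unit $i$ *good* if $X_i\in T$, $i\notin B$, and exactly one other unit lies within distance $C\ell$ of $X_i$, that unit being in $H_{X_i}$. This event has probability at least
$$c\tau\,(N-1)(c/N)(1-C/N)^{N-2}\ge c'\tau$$
for some $c'>0$. The donor of a good unit lies in $H_{X_i}$. There, $m\ge c\tau^6$ if $p\ge3$, and $m\ge c\tau^3$ if $p=2$.

Let $W$ count the good units in $A$. Then $E(W)\ge c'n\tau$. Moreover, $W$ is at most the number of sampled units with $t\in[\tau,2\tau]$, which is binomial with parameters $n$ and $\tau$. Thus $E(W^2)\le2n^2\tau^2$. The Paley–Zygmund inequality gives
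$$P\{W\ge E(W)/2\}\ge\frac{\{E(W)\}^2}{4E(W^2)}\ge c.$$
On this event,
$$b\ge c\tau^7\ge cN^{-7/15}\quad(p\ge3),\qquad b\ge c\tau^4=cN^{-2/5}\quad(p=2).$$
Both exponents are smaller than $1/2$, so $n^{1/2}b$ is not bounded in probability. By Theorem 2(ii), neither is $n^{1/2}(\hat\mu_{\rm nni}-\mu_g)$. ∎

## S2 The complete-data variance under a prespecified design

This section does not involve imputation. It verifies the remark after (2), that $v=n\,{\rm var}_p(\hat\mu_{\rm HT})$ converges in probability to $V_{\rm nni}=\lim E(v)$ when the design is prespecified.

We have $v=\sum_{i,k}a_{ik}g(Y_i)g(Y_k)$, where $a_{ik}=n(w_iw_k\pi_{ik}-N^{-2})$ and $\pi_{ii}=\pi_i$. The matrix $a$ is nonrandom and positive semidefinite. Assumption 4(i) and the identity $\sum_k\pi_{ik}=n\pi_i$ give
$$|a_{ik}|\le\max_ja_{jj}\le C/N,\qquad\sum_k|a_{ik}|\le Cn/N.$$
So both $\sum_{i,k}a_{ik}^2$ and the largest eigenvalue $\lambda$ of $a$ are $O(n/N)$.

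With $e_i=g(Y_i)-\theta$ and $\sigma^2=E(e_i^2)$,
$$v-E(v)=\sum_ia_{ii}(e_i^2-\sigma^2)+\sum_{i\ne k}a_{ik}e_ie_k+2\theta\sum_{i,k}a_{ik}e_k.$$
The first sum tends to zero by the weak law of large numbers with weights of order $1/N$. The other two terms have mean zero, and their variances are at most $2\sigma^4\sum_{i,k}a_{ik}^2$ and $4\sigma^2\lambda E(v)$. Both bounds tend to zero. ∎
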